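\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Least squares on Krylov subspaces in linear statistical inverse learning: lower bounds and exact rates}
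\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for least squares on fixed subspaces are known in statistical inverse learning when the projected normal operators have polynomially bounded inverses and the Galerkin projections are uniformly bounded. Krylov methods are a principal motivation for this theory. We prove that the Krylov subspaces of the normal operator never satisfy both conditions if the starting vector has finite smoothness. We then determine the loss, assuming eigenvalue gaps of order $j^{-b-1}$ and a data-independent starting vector with power-law coefficients. Under a classical source condition of smoothness $s$, where the minimax rate is $N^{-s/(2s+b+1)}$, the best data-driven dimension gives exactly the rate $N^{-s/(2s+b+2)}$. Outside an exceptional set of dimensions of arbitrarily small density, the best a priori choice gives exactly $N^{-(s-1/2)/(2s+b+1)}$ if $s>1/2$, and no uniform consistency otherwise. For the same operators, Gaussian block Krylov subspaces of depth $q$ multiply the variance factor of the truncated singular value decomposition by $q$, up to powers of $\log q$.
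\end{abstract}

\noindent\textbf{Key words.} Statistical inverse learning, regularization by projection, Krylov subspaces, Ritz values, lower bounds.

\noindent\textbf{AMS subject classifications.} 62G08, 62G20, 65J20, 65F10.

\section{Introduction}

An ill-posed problem with randomly sampled data can be stabilized by fitting the data in a finite-dimensional subspace. Helin \cite{helin} proved convergence rates for this estimator under two stability conditions on the subspaces. He names Krylov methods as a key motivation, and he closes by asking which iterative constructions, including data-dependent ones and power iterations, satisfy conditions of this kind with high probability.

We answer this question for the Krylov subspaces of the normal operator. They violate the conditions unless the starting vector is infinitely smooth. The failure cannot be repaired by a better proof. For regular spectra and starting vectors, these subspaces approximate as well as the leading eigenvectors, but least squares on them is polynomially slower than the minimax rate, however the dimension is chosen.

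We now fix the setting. Let $\cH$ be a real, separable, infinite-dimensional Hilbert space, and let $\nu$ be a probability measure on a Borel set $\mathcal D\subset\R^d$. The forward operator is $(Af)(x)=\ip f{\phi(x)}$, where $\phi:\mathcal D\to\cH$ is measurable and $\norm{\phi(x)}\le1$. This covers the reproducing kernel setting of \cite{helin}. We observe
\begin{equation}\label{eq:model}
y_i=(Af^\dagger)(x_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $\delta>0$ and the variables $x_i\sim\nu$, $\epsilon_i\sim\mathcal N(0,1)$ are independent. The normal operator and its empirical version are
\[
B=\int\phi(x)\otimes\phi(x)\,\nu(dx),\qquad B_X=\frac1N\sum_{i=1}^N\phi(x_i)\otimes\phi(x_i).
\]
We assume that $B$ is injective, with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots>0$ and orthonormal eigenvectors $u_j$. The design measure $\nu$ is fixed, so our lower bounds also hold over every class of designs containing it.

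For a finite-dimensional subspace $V$ with orthogonal projection $P_V$, put
\[
B_V=P_VB|_V,\qquad Q_V=B_V^{-1}P_VB,\qquad \tau(V)=\Tr B_V^{-1}.
\]
We call $Q_V$ the \emph{Galerkin projection} and $\tau(V)$ the \emph{variance factor}. The maximum likelihood (ML) estimator $f_{V,N}$ is the minimizer of $\sum_i(y_i-(Af)(x_i))^2$ over $V$ with the least norm. Its cut-off version $g_{V,N}$ equals $f_{V,N}$ if $\norm{f_{V,N}}\le 2R$ and zero otherwise, where $R$ is the radius of the source set below. For nested subspaces with $\dim V_m=m$ we replace the index $V_m$ by $m$ and write
\[
\lambda_m=\lambda_{\min}(B_m),\qquad \tau_m=\tau(V_m),\qquad \kappa_m=\norm{Q_m(I-P_m)}.
\]
With $P_0=0$, the two source sets of interest are
\begin{align*}
\Theta(s,R)&=\{f:\norm{(I-P_m)f}\le R(m+1)^{-s}\text{ for all }m\ge0\},\\
\Xi(r,R)&=\{B^rg:\norm g\le R\}.
\end{align*}

The hypothesis $\nu\in\mathcal P^>\cap\mathcal P^\times$ of \cite{helin} reads
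\begin{equation}\label{eq:helin}
\lambda_m\ge cm^{-t}\ \text{ for all }m,\qquad\text{and}\qquad \sup_m\kappa_m<\infty .
\end{equation}
Let $\omega_N=\delta/(R\sqrt N)$. Under \eqref{eq:helin} and $2s+1>t$, a cut-off ML estimator converges on $\Theta(s,R)$ at the rate $R\omega_N^{2s/(2s+t+1)}$ \cite[Thm.~1.3]{helin}. Suppose that $\mu_j\asymp j^{-b}$ and $V_m=\spn\{u_1,\dots,u_m\}$. Then $t=b$ and $\tau_m\asymp m^{b+1}$, and the rate is
\begin{equation}\label{eq:minimax}
R\,\omega_N^{2s/(2s+b+1)},\qquad s=rb,
\end{equation}
which is minimax on $\Xi(r,R)$ \cite{bm}. From now on, $V_m$ denotes the Krylov subspace
\[
V_m=\spn\{v,Bv,\dots,B^{m-1}v\},
\]
and $e_m$ is a unit vector in $V_{m+1}$ orthogonal to $V_m$.

\begin{definition}\label{def:regular}
A vector $v$ is \emph{finitely smooth} if $v\notin\Ran B^{r_0}$ for some $r_0>0$. The pair $(B,v)$ is \emph{regular} if, for some $b>1$ and $\gamma>1/2$,
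\begin{equation}\label{eq:gap}
\mu_j-\mu_{j+1}\asymp j^{-b-1}
\end{equation}
and $v=\sum_jw_j\xi_ju_j$ with deterministic weights $w_j\asymp j^{-\gamma}$. Here the $\xi_j$ are either fixed signs, or i.i.d.\ standard Gaussian variables independent of the data.
\end{definition}

Condition \eqref{eq:gap} implies $\mu_j\asymp j^{-b}$. In the Gaussian case, statements about regular pairs hold for almost every $v$, conditionally on $v$, with constants that may depend on $v$. Our first result needs no regularity.

\begin{theorem}\label{thm:nogo}
Let $v$ be finitely smooth, and suppose that $\lambda_m\ge cm^{-t}$ for all $m$ and some $c,t>0$. Then
\[
\limsup_{m\to\infty}\frac{\kappa_m}{\sqrt m}>0,
\]
so that \eqref{eq:helin} fails. If in addition $\mu_j\lesssim j^{-b}$ for some $b>0$, then $t\ge b+2$.
\end{theorem}

To describe regular pairs, we define for $D\ge1$ the set of \emph{typical dimensions}
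\[
\cG_D=\{m\in\N: D^{-1}m\le\kappa_m^2\le Dm\ \text{ and }\ \ip{Be_m}{e_m}\ge D^{-1}m^{-b}\}.
\]

\begin{theorem}\label{thm:geometry}
Let $(B,v)$ be regular. Then, for every $r>0$,
\[
\lambda_m\asymp m^{-b-2},\qquad \tau_m\asymp m^{b+2},\qquad \norm{(I-P_m)B^r}\lesssim m^{-rb}.
\]
For every $0<\eta<1$ there is a $D$ such that $\cG_D$ contains at least $(1-\eta)n$ integers of $[n,2n)$ for all $n\in\N$.
\end{theorem}

Thus the degree of ill-posedness increases by two, and the variance factor by one power of $m$. The next theorem gives the statistical consequences. For $p\ge1$ and a source set $\cF$, let
\[
\cR(\hat f,\cF)=\sup_{f^\dagger\in\cF}\big(\E\norm{\hat f-f^\dagger}^p\big)^{1/p}.
\]

\begin{theorem}\label{thm:rates}
Let $(B,v)$ be regular, $r>0$ and $s=rb$. Let $\cF$ be $\Xi(r,R)$ or $\Theta(s,R)$, and let $D$ be sufficiently large. The following statements hold for all $\delta,R>0$ and all sufficiently large $N$, with constants independent of $\delta$, $R$ and $N$.
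\begin{itemize}
\item[(i)] With the infimum taken over all data-driven dimensions $\hat m$,
\[
\inf_{\hat m}\cR(g_{\hat m,N},\cF)\asymp R\,\omega_N^{\frac{2s}{2s+b+2}}.
\]
The lower bound holds even if $\hat m$ may depend on $f^\dagger$.
\item[(ii)] If $s>1/2$, then
\[
\inf_{m\in\cG_D}\cR(g_{m,N},\cF)\asymp R\,\omega_N^{\frac{2s-1}{2s+b+1}}.
\]
If $s\le1/2$, the left-hand side is at least $c\min\{R,\delta\}$.
\item[(iii)] On $\Theta(s,R)$, the rate in (i) is minimax among all estimators.
\end{itemize}
The lower bounds in (i) and (ii) also hold with any other cut-off level, or with none.
\end{theorem}

The rate in (i) is polynomially slower than \eqref{eq:minimax}, and the rate in (ii) is polynomially slower again.

Our last result shows how the loss depends on the number of starting vectors. Let $v_1,\dots,v_k$ be i.i.d.\ $\mathcal N(0,B)$ vectors, independent of the data, and put
\[
U_q=\spn\{B^nv_i:0\le n<q,\ 1\le i\le k\}.
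\]
This is the randomized block Krylov subspace of depth $q$ \cite{mm}.

\begin{theorem}\label{thm:block}
Assume \eqref{eq:gap} with $b>1$, and let $0<\eta<1$, $r>0$ and $s=rb$. There are $c,C>0$, depending only on $B$, $\eta$ and $r$, such that for all $k\ge1$ and $q\ge2$ the following holds with probability at least $1-\eta$. The space $U_q$ has dimension $m=kq$, and
\begin{equation}\label{eq:block}
c\,\frac q{\log q}\le\frac{\tau(U_q)}{m^{b+1}}\le C\,q\Big(1+\frac{\log q}k\Big)^b .
\end{equation}
Moreover, conditionally on $U_q$ and whenever $N\ge\tau(U_q)$,
\begin{equation}\label{eq:blockrisk}
\cR\big(g_{U_q,N},\Xi(r,R)\big)\ge cR\min\Big\{1,\Big(\frac{q\,\omega_N^2}{\log q}\Big)^{\frac s{2s+b+1}}\Big\}.
\end{equation}
\end{theorem}

In particular, the variance factor has the optimal order $m^{b+1}$ exactly when the depth stays bounded.

\begin{remark}
Theorem \ref{thm:nogo} also applies to the data-dependent vector $v=\frac1N\sum_iy_i\phi(x_i)$, provided that $\nu$ has no atoms and $\Ran A$ is dense in $L^2(\nu)$. Indeed, the functions $\varphi_j=\mu_j^{-1/2}Au_j$ then form an orthonormal basis of $L^2(\nu)$. Hence $\int_E\sum_j\varphi_j^2\,d\nu=\dim L^2(E,\nu)=\infty$ whenever $\nu(E)>0$. It follows that $\sum_j\varphi_j(x)^2=\infty$, that is, $\phi(x)\notin\Ran B^{1/2}$, for almost every $x$. Given the design, the data vectors for which $v\in\Ran B^{1/2}$ form a proper subspace of $\R^N$. So $v$ is almost surely finitely smooth.
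\end{remark}

\begin{remark}\label{rem:example}
For numerical differentiation every dimension is typical. Let $\cH=L^2(0,1)$, $(Af)(x)=\int_0^xf$ and $v=1$, with $\nu$ uniform. Then $\mu_j=(\pi(j-\frac12))^{-2}$ and $\ip v{u_j}^2=2\mu_j$, so the pair is regular with $b=2$. The space $V_m$ consists of the even polynomials of degree less than $2m$, and $e_m=\pm\sqrt{4m+1}\,L_{2m}$ with the Legendre polynomial $L_{2m}$. Since $(Bf)(1)=0$, the numbers $\pi_m(0)$ in lemma \ref{lem:identities} equal $e_m(1)$. That lemma and the identity $(4m+1)AL_{2m}=L_{2m+1}-L_{2m-1}$ give
\[
\kappa_m^2=\frac{m(2m-1)}{4m+1},\qquad \ip{Be_m}{e_m}=\frac2{(4m-1)(4m+3)}.
\]
Thus $\cG_D=\N$ for large $D$. On $\Xi(s/2,R)$ with $s>1/2$, the minimax rate is $N^{-s/(2s+3)}$. The best data-driven degree gives $N^{-s/(2s+4)}$, and the best a priori degree gives $N^{-(s-1/2)/(2s+3)}$.
\end{remark}

\begin{remark}
For a regular pair we have $\lambda_m\asymp m^{-t}$ with $t=b+2$, and the minimax exponent on $\Theta(s,R)$ is $2s/(2s+t)$. This is larger than the exponent $2s/(2s+t+1)$ in the lower bound of \cite[Thm.~1.4]{helin}. That theorem also assumes bounded $\kappa_m$, so there is no formal conflict. However, the proof of \cite[Prop.~5.3]{helin} passes from $\lambda_m\lesssim m^{-t}$ to $\ip{Be_m}{e_m}\lesssim m^{-t}$, and theorem \ref{thm:geometry} shows that this step needs a further assumption.
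\end{remark}

\subsection{Literature overview}

The role of bounded Galerkin projections in regularization by projection is classical \cite{natterer,seidman,kindermann}. For random designs we refer to \cite{bm,helin} and the survey \cite{ahm}. Conjugate gradient iterations, whose subspace is built from the data being fitted, can attain optimal rates \cite{bk}. Theorems \ref{thm:rates} and \ref{thm:block} concern subspaces fixed in advance, as in \cite{helin}. Such subspaces occur when a Lanczos basis is reused for new data \cite{saad} or is generated from random vectors.

The exponent $b+2$ is known from residual bounds for conjugate gradients with exact data; see Nemirovskii and Polyak \cite{np} and \cite[Ch.~7]{ehn}. The test polynomial in lemma \ref{lem:test} comes from that theory. Hanke \cite{hanke} proved matching lower bounds on the residual in two explicitly solvable cases, and Velikanov and Yarotsky \cite{vy} did so for specially constructed operators with general $b$. As a by-product, \eqref{eq:K} below gives the exact order of the residual for every regular pair. Jia \cite{jia} studied when the Ritz values follow the leading singular values.

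The recursion for $K_m$ in lemma \ref{lem:identities} is a form of the known relation between Galerkin and minimal residual iterates \cite{cg}. In the example of remark \ref{rem:example}, the growth of $\kappa_m$ reflects the loss of half a derivative for polynomial projections \cite{cq}. The multiplier argument in lemma \ref{lem:window} is standard for weighted polynomial inequalities \cite{mt}, and our choice of dimension is a median-type rule in the spirit of \cite{hs}. For low-rank approximation, small Krylov blocks are essentially as efficient as large ones \cite{mmm,cemmr}. Theorem \ref{thm:block} shows that least squares on the full subspace behaves differently. We are not aware of earlier versions of the four theorems above.

Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:nogo} and \ref{thm:geometry} are proved in section \ref{sec:stability}, theorem \ref{thm:rates} in section \ref{sec:error}, and theorem \ref{thm:block} in section \ref{sec:block}. Section \ref{sec:conclusions} lists what remains open.

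\section{Mathematical preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive constants that may change from line to line. The operator $Q_V$ is the orthogonal projection onto $V$ for the inner product $\ip{B\,\cdot}{\cdot}$. If $f_1,\dots,f_m$ is an orthonormal basis of $V$ for this inner product, then
\begin{equation}\label{eq:trace}
\tau(V)=\sum_{l=1}^m\norm{f_l}^2 .
\end{equation}
In particular, $\tau$ is additive over $B$-orthogonal sums and increases with $V$.

\begin{theorem}[{\cite{ps}, in the form of \cite[Thm.~2.2]{helin}}]\label{thm:ps}
Let $Z,Z_1,\dots,Z_N$ be i.i.d.\ centered variables in a separable Hilbert space, with $\E\norm Z^l\le\frac12l!\,\Sigma^2L^{l-2}$ for all integers $l\ge2$. Then, for $0<\eta<1$, with probability at least $1-\eta$,
\[
\Big\|\frac1N\sum_{i=1}^NZ_i\Big\|\le2\log\Big(\frac2\eta\Big)\Big(\frac LN+\frac\Sigma{\sqrt N}\Big).
\]
\end{theorem}

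For a standard Gaussian $n\times k$ matrix $G$ and $u>0$, each of the inequalities
\[
s_{\max}(G)\le\sqrt n+\sqrt k+u,\qquad s_{\min}(G):=\min_{|z|=1}|Gz|\ge\sqrt n-\sqrt k-u
\]
fails with probability at most $e^{-u^2/2}$ \cite[Thm.~II.13]{ds}. Hence $\E s_{\max}(G)^2\le C(n+k)$, and
\begin{equation}\label{eq:gauss}
\Prob\big(\tfrac12\sqrt n\le s_{\min}(G)\le s_{\max}(G)\le\tfrac32\sqrt n\big)\ge1-2e^{-n/32}\qquad\text{if }n\ge16k.
\end{equation}
We also use the Chernoff bounds $\Prob(\chi_n^2\ge2n)\le e^{-n/8}$ and $\Prob(\chi_n^2\le un)\le(eu)^{n/2}$.

Let $P$ be a polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$. The inequalities of Markov, Bernstein and Chebyshev state that
\[
|P'(y)|\le\min\Big\{n^2,\frac n{\sqrt{1-y^2}}\Big\}\quad(|y|\le1),\qquad |P(y)|\le(2|y|)^n\quad(|y|\ge1).
\]
They extend to $\R^k$-valued polynomials by taking inner products. The function
\[
\psi_n(y)=\frac{\sin((2n+1)\arcsin y)}{(2n+1)y}
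\]
is an even polynomial of degree $2n$, and
\begin{equation}\label{eq:psi}
\psi_n(0)=1,\qquad |\psi_n(y)|\le\min\{1,(2n|y|)^{-1}\}\quad(|y|\le1).
\end{equation}

Finally, let $\sigma$ be the spectral measure of $v$, so that $\sigma(E)=\sum_{\mu_j\in E}\ip v{u_j}^2$. Put $S(x)=\int_{[0,x]}y\,\sigma(dy)$.

\begin{lemma}\label{lem:regular}
Let $(B,v)$ be regular and $a=(2\gamma-1)/b$. For all $n$ and all sets $I$ of at least eight consecutive positive integers,
\begin{equation}\label{eq:xi}
|\xi_n|\ge cn^{-2},\qquad \sum_{j\le n}\xi_j^2\le Cn,\qquad \sum_{j\in I}\xi_j^2\ge c\,|I|\Big(\frac{|I|}{\max I}\Big)^{1/2}.
\end{equation}
Moreover, $\sigma([0,x])\asymp x^a$ and $S(x)\asymp x^{a+1}$ for $0<x\le2$.
\end{lemma}

\begin{proof}
For signs, \eqref{eq:xi} is clear. In the Gaussian case, the first two bounds follow from the Borel--Cantelli lemma and the law of large numbers. If $|I|=n\ge8$ and $\max I=J\ge n$, the third bound fails with probability at most
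\[
(ec)^{n/2}(n/J)^{n/4}\le(ec)^{n/2}n^2J^{-2}.
\]
The sum over $n$ and $J$ tends to zero with $c$. So the bound holds almost surely for some $c>0$.

Dyadic summation of the second bound gives $\sum_{j\ge n}w_j^2\xi_j^2\lesssim n^{1-2\gamma}$. The third gives $\sum_{n<j\le2n}w_j^2\xi_j^2\gtrsim n^{1-2\gamma}$ for $n\ge8$. Taking $n\asymp x^{-1/b}$ proves the last claim.
\end{proof}

\section{Stability of Krylov subspaces}\label{sec:stability}

\subsection{Finitely smooth starting vectors}

If $v$ is finitely smooth, then $\sigma$ has infinite support and $\dim V_m=m$. By lemma \ref{lem:regular}, this includes regular pairs. Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\sigma$, so that we may take $e_l=\pi_l(B)v$. The zeros of $\pi_l$ are the eigenvalues of $B_l$, whence
\begin{equation}\label{eq:det}
\pi_l(x)=\pi_l(0)\det(I-xB_l^{-1}),\qquad \pi_l(0)\ne0 .
\end{equation}
Put $K_m=\sum_{l<m}\pi_l(0)^2$. Then $1/K_m$ is the least value of $\norm{P(B)v}^2$ over polynomials $P$ of degree less than $m$ with $P(0)=1$.

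\begin{lemma}\label{lem:identities}
For all $m\ge1$ and $f\in\cH$,
\begin{gather}
\kappa_m^2=K_m/\pi_m(0)^2,\qquad K_{m+1}=(1+\kappa_m^{-2})K_m,\label{eq:rec}\\
\norm{(I-Q_m)f}^2=\norm{(I-P_m)f}^2+\kappa_m^2\ip f{e_m}^2,\label{eq:bias}\\
1+\kappa_m^2\le\ip{Be_m}{e_m}\,(\tau_{m+1}-\tau_m),\label{eq:increment}\\
\frac1{2\sigma([0,2\lambda_m])}\le K_m\le\frac4{\sigma([0,1/(2\tau_m)])}.\label{eq:christoffel}
\end{gather}
\end{lemma}

\begin{proof}
Let $z_m=\sum_{l\le m}\pi_l(0)e_l$. Then $\ip{z_m}{P(B)v}=P(0)$ whenever $\deg P\le m$. Thus $z_m\perp BV_m$, which means that $Q_mz_m=0$. Since $BV_m\subset V_{m+1}$, the operator $Q_m$ also vanishes on $V_{m+1}^\perp$. Therefore
\[
Q_m(I-P_m)f=\ip f{e_m}Q_me_m=-\ip f{e_m}\,z_{m-1}/\pi_m(0).
\]
As $\norm{z_{m-1}}^2=K_m$, this proves \eqref{eq:rec} and \eqref{eq:bias}.

The vector $z=(I-Q_m)e_m$ spans the $B$-orthogonal complement of $V_m$ in $V_{m+1}$. By \eqref{eq:trace}, $\tau_{m+1}-\tau_m=\norm z^2/\ip{Bz}z$. Here $\norm z^2=1+\kappa_m^2$ and $\ip{Bz}z\le\ip{Be_m}{e_m}$, which gives \eqref{eq:increment}.

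For $l<m$ and $0\le x\le1/(2\tau_m)$, identity \eqref{eq:det} gives $\pi_l(x)/\pi_l(0)\ge1-x\tau_m\ge1/2$. So the polynomial $\sum_{l<m}\pi_l(0)\pi_l$ is at least $K_m/2$ on this interval. Its squared norm in $L^2(\sigma)$ is $K_m$, and the upper bound in \eqref{eq:christoffel} follows.

For the lower bound, let $P(B)v$ with $\deg P<m$ be a unit eigenvector of $B_m$ for $\lambda_m$. The probability measure $P^2d\sigma$ has mean $\lambda_m$, so it gives mass at least $1/2$ to $[0,2\lambda_m]$. On that interval $|\pi_l(x)|\le|\pi_l(0)|$ for $l<m$, by \eqref{eq:det}. Hence $P^2\le K_m$ there, by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma finds an element of $V_m$ that lives on eigenvalues far below $\mu_m$.

\begin{lemma}\label{lem:test}
Suppose that $\mu_j\lesssim j^{-b}$. Let $\alpha,C_1>0$, and let $0<h\le1$ satisfy
\begin{equation}\label{eq:peak}
S(x)\le C_1(x/h)^\alpha S(h)\qquad\text{for all }x\ge h.
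\end{equation}
Then for every $m\ge Ch^{-1/(b+2)}$ there is a nonzero $z\in V_m$ with $\norm{Bz}^2\le Ch\ip{Bz}z$. In particular, $\lambda_m\le Ch$. The constant $C$ does not depend on $h$ or $m$.
\end{lemma}

\begin{proof}
Fix an integer $\ell>\alpha+1$ and a constant $C_0\ge4(\ell+1)^2$ with $\mu_j\le C_0j^{-b}$ for all $j$. Let $n\ge1$ be the largest integer with $C_0n^{-b-2}\ge4(\ell+1)^2h$, and put $L=C_0n^{-b}$. Then $n\asymp h^{-1/(b+2)}$ and $L/n^2\asymp h$. The polynomial
\[
P(x)=\psi_n\big(\sqrt{x/L}\big)^\ell\prod_{\mu_j>L}(1-x/\mu_j)
\]
has degree less than $(\ell+1)n$ and vanishes at all eigenvalues above $L$. By \eqref{eq:psi}, $P(x)^2\le\min\{1,C(h/x)^\ell\}$ on $[0,L]$. Markov's inequality gives $|P'|\le2(\ell+1)^2n^2/L\le1/(2h)$ there, so $P\ge1/2$ on $[0,h]$.

For $z=P(B)v$ we obtain $\ip{Bz}z=\int P^2\,dS\ge S(h)/4>0$, and
\[
\norm{Bz}^2=\int xP(x)^2\,dS(x)\le Ch\sum_{i\ge0}2^{i(1-\ell)}S(2^ih)\le ChS(h).
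\]
Finally, $\lambda_m\le\ip{Bz}z/\norm z^2\le\norm{Bz}^2/\ip{Bz}z$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:nogo}]
Let $v\notin\Ran B^{r_0}$ and $\alpha=2r_0+2$. Since $\int x^{-2r_0-1}dS(x)=\infty$, the function $x^{-\alpha}S(x)$ is unbounded near zero.

We have $\tau_m\le m/\lambda_m$, so $h_m:=\frac c2m^{-t-1}\le1/(2\tau_m)$. As $h_m/h_{m+1}$ is bounded and $S$ is monotone, the sequence $h_m^{-\alpha}S(h_m)$ is unbounded. Thus $\sigma([0,h_m])\ge S(h_m)\ge h_m^\alpha$ for infinitely many $m$. For these $m$, \eqref{eq:christoffel} gives $\log K_m\le C\log m$. If $\kappa_m^2=o(m)$, however, then $m\log(1+\kappa_m^{-2})\to\infty$, and \eqref{eq:rec} gives $\log K_m/\log m\to\infty$. This contradiction proves the first claim.

For the second claim we use a P\'olya peak. Given $x_0>0$, choose $h\ge x_0$ at which $x^{-\alpha}S(x)$ is at least half of its supremum over $[x_0,\infty)$. Then \eqref{eq:peak} holds with $C_1=2$, and $h\to0$ as $x_0\to0$. By lemma \ref{lem:test}, $\lambda_m\le Cm^{-b-2}$ for infinitely many $m$. Hence $t\ge b+2$.
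\end{proof}

\subsection{Regular starting vectors}

We next bound the variance factor from above. The argument is written for $k$ starting vectors, since section \ref{sec:block} needs it too. The first step finds a short interval on which a damped polynomial is large and nearly constant.

\begin{lemma}\label{lem:window}
For every $\beta>0$ there are $\ell\in\N$ and $c,\rho\in(0,1)$ with the following property. Let $q,k\in\N$, let $P$ be an even $\R^k$-valued polynomial of degree at most $2q$, and put
\[
F(y)=P(y)(1-y^2/q^2)^{\ell q},\qquad M=\max_{|y|\le q}(1+|y|)^\beta|F(y)|.
\]
Then there is an integer $i\ge1$ such that $Y_i=[i\rho,(i+1)\rho]\subset[0,q]$ and
\[
|F(i\rho)|\ge cMi^{-\beta},\qquad \int_{Y_i}|F'|\le\tfrac16|F(i\rho)| .
\]
\end{lemma}

\begin{proof}
We may assume that $M>0$. By Chebyshev's inequality,
\[
\max_{|y|\le q}|P|\le64^q\max_{|y|\le q/4}|P|\le64^q(16/15)^{\ell q}M.
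\]
For $q/2\le|y|\le q$ this gives $(1+|y|)^\beta|F(y)|\le(2^{\beta+6}(4/5)^\ell)^qM$. Fix $\ell$ so that the right-hand side is less than $M$. Then $M$ is attained at some $y^*\in[0,q/2]$.

Given $0\le y_0\le3q/4$, consider
\[
H(y)=F(y)\,\psi_q\Big(\frac{y-y_0}{2q}\Big)^{\lceil\beta\rceil}.
\]
This polynomial has degree at most $Cq$, and $H'(y_0)=F'(y_0)$. By \eqref{eq:psi}, the second factor is at most $2^\beta(1+|y-y_0|)^{-\beta}$ in modulus on $[-q,q]$. Since $1+y_0\le(1+|y|)(1+|y-y_0|)$, we have $|H|\le2^\beta M(1+y_0)^{-\beta}$ there. Bernstein's inequality yields
\[
|F'(y_0)|\le C_\beta M(1+y_0)^{-\beta}.
\]
Take $\rho=\min\{1/8,1/(7C_\beta)\}$ and $i=\lfloor y^*/\rho\rfloor+1$. Then $Y_i\subset[y^*,y^*+2\rho]\subset[0,3q/4]$, and $|F'|\le C_\beta|F(y^*)|$ on $[y^*,y^*+2\rho]$. It follows that $|F(i\rho)|\ge\frac67|F(y^*)|$ and $\int_{Y_i}|F'|\le\frac17|F(y^*)|$. Since $|F(y^*)|\ge M(2i)^{-\beta}$, the proof is complete.
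\end{proof}

Assume \eqref{eq:gap}. Let $v_l=\sum_jw_j\xi_{j,l}u_j$ for $1\le l\le k$, with $w_j\asymp j^{-\gamma}$, $\gamma>1/2$, and coefficient vectors $\xi_j\in\R^k$. Let $U_q$ be their block Krylov subspace of depth $q$. Put $a=(2\gamma-1)/b$, and take $\ell$ and $\rho$ from lemma \ref{lem:window} with $\beta=a+1/4$. For an integer $J$ define
\[
h=\mu_J/q^2,\qquad \bar y_j=\sqrt{\mu_j/h},\qquad I_i=\{j:\bar y_j\in Y_i\},
\]
where $i\ge1$ and $Y_i\subset[0,q]$. There are at most $q/\rho$ such sets, each consisting of consecutive integers.

The condition $j\in I_i$ confines $\mu_j$ to an interval of length $\asymp hi$ at height $\asymp hi^2$. By \eqref{eq:gap}, eigenvalues at this height have indices $\asymp J_i:=(hi^2)^{-1/b}$ and gaps $\asymp hi^2/J_i$. Moreover, $J_i/i\gtrsim J/q$. So there is a constant $C_*$ such that, whenever $J\ge C_*q$,
\begin{equation}\label{eq:windows}
|I_i|\asymp J_i/i\gtrsim J/q,\qquad j\asymp J_i\quad\text{and}\quad\mu_jw_j^2|I_i|\asymp(hi^2)^{a+1}/i\quad\text{for }j\in I_i .
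\end{equation}
Let $G_i$ be the matrix with rows $\xi_j^\top$, $j\in I_i$.

\begin{proposition}\label{prop:upper}
Let $J\ge C_*q$. Suppose that, for all $i$ as above and all $n\ge J$,
\begin{equation}\label{eq:hyp}
s_{\max}(G_i)\le3s_{\min}(G_i),\qquad s_{\min}(G_i)^2\ge c_1|I_i|\,i^{-1/2},\qquad \sum_{j\le n}|\xi_j|^2\le C_1kn .
\end{equation}
Then $\tau(U_q)\le Ckq^2J^b$, with $C$ independent of $k$, $q$ and $J$.
\end{proposition}

\begin{proof}
Every $f\in U_q$ has coordinates $\ip f{u_j}=w_j\,\xi_j^\top P(\bar y_j)$ for an even $\R^k$-valued polynomial $P$ of degree less than $2q$. Take $F$, $M$ and $i$ from lemma \ref{lem:window}. Then
\[
\big(\xi_j^\top F(\bar y_j)\big)_{j\in I_i}=G_iF(i\rho)+\int_{Y_i}\big(\mathbf 1_{\{y\le\bar y_j\}}\,\xi_j^\top F'(y)\big)_{j\in I_i}\,dy .
\]
The integrand has norm at most $s_{\max}(G_i)|F'(y)|$. So the left-hand side has norm at least $\frac12s_{\min}(G_i)|F(i\rho)|$. Since $|\xi_j^\top P(\bar y_j)|\ge|\xi_j^\top F(\bar y_j)|$ for $j\in I_i$, relations \eqref{eq:windows} and \eqref{eq:hyp} give
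\[
\ip{Bf}f\ge\sum_{j\in I_i}\mu_j\ip f{u_j}^2\gtrsim(hi^2)^{a+1}\,i^{-3/2-2\beta}M^2=h^{a+1}M^2 .
\]
If $\mu_j\le\mu_J/(2q)$, then $(1-\bar y_j^2/q^2)^{\ell q}\ge2^{-\ell}$. Hence $|P(\bar y_j)|\le2^\ell M(1+\bar y_j)^{-\beta}$, and
\begin{equation}\label{eq:coordinate}
\sup_{0\ne f\in U_q}\frac{\ip f{u_j}^2}{\ip{Bf}f}\lesssim h^{-a-1}w_j^2|\xi_j|^2\min\{1,(h/\mu_j)^\beta\}.
\end{equation}

Let $(f_l)$ be a $B$-orthonormal basis of $U_q$; it has at most $kq$ elements. The left-hand side of \eqref{eq:coordinate} equals $\sum_l\ip{f_l}{u_j}^2$. The coordinates with $\mu_j>\mu_J/(2q)$ contribute at most $2q/\mu_J$ to each $\norm{f_l}^2$. Thus \eqref{eq:trace} yields
\[
\tau(U_q)\le\frac{2k}h+Ch^{-a-1}\sum_{j\ge J}w_j^2|\xi_j|^2\min\{1,(h/\mu_j)^\beta\}.
\]
The last hypothesis in \eqref{eq:hyp} gives $\sum_{\mu_j\le x}w_j^2|\xi_j|^2\lesssim kx^a$ for $x\le\mu_J$. As $\beta>a$, dyadic summation bounds the displayed sum by $Ckh^a$. Therefore $\tau(U_q)\lesssim k/h\asymp kq^2J^b$.
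\end{proof}

\begin{lemma}\label{lem:approx}
If $(B,v)$ is regular and $r>0$, then $\norm{(I-P_m)B^r}\lesssim m^{-rb}$.
\end{lemma}

\begin{proof}
It suffices to treat large $m$. Let $n=\lfloor m/2\rfloor$ and $j\le\vartheta n$, where $0<\vartheta<1$ is fixed below. The polynomial
\[
P(x)=\Big(\frac x{\mu_j}\Big)^n\prod_{i\le n,\ i\ne j}\frac{\mu_i-x}{\mu_i-\mu_j}
\]
has degree less than $m$. It equals $1$ at $\mu_j$ and vanishes at the other $\mu_i$ with $i\le n$. Summing \eqref{eq:gap} gives $|\mu_i-\mu_j|\gtrsim\mu_i|i-j|/n$ for $i,j\le n$. Hence, for $0\le x\le\mu_n$,
\[
|P(x)|\le(C\vartheta^b)^n\frac{(Cn)^{n-1}}{(j-1)!\,(n-j)!}\le(C'\vartheta^b)^n,
\]
with $C'$ independent of $\vartheta$. Fix $\vartheta$ so that $C'\vartheta^b\le1/e$. Then $\norm{P(B)v-w_j\xi_ju_j}\le e^{-n}\norm v$, and \eqref{eq:xi} gives $\norm{(I-P_m)u_j}\lesssim n^{\gamma+2}e^{-n}$. Splitting $B^r$ at the index $\vartheta n$, we obtain $\norm{(I-P_m)B^r}\lesssim n^{\gamma+3}e^{-n}+(\vartheta n)^{-rb}$.
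\end{proof}

\begin{proof}[Proof of theorem \ref{thm:geometry}]
By lemma \ref{lem:regular}, condition \eqref{eq:peak} holds with $\alpha=a+1$, uniformly in $0<h\le1$. Lemma \ref{lem:test} with $h\asymp m^{-b-2}$ gives $\lambda_m\lesssim m^{-b-2}$.

Next, apply proposition \ref{prop:upper} with $k=1$, $q=m$ and $J$ a large fixed multiple of $m$. Then $|I_i|\ge8$ and $|I_i|/\max I_i\asymp1/i$, so \eqref{eq:hyp} follows from \eqref{eq:xi}. We obtain $1/\lambda_m\le\tau_m\lesssim m^{b+2}$. Together with lemma \ref{lem:approx}, this proves the three displayed claims. Now \eqref{eq:christoffel} and lemma \ref{lem:regular} give
\begin{equation}\label{eq:K}
K_m\asymp m^{a(b+2)} .
\end{equation}

By \eqref{eq:rec} and \eqref{eq:K},
\[
\sum_{m=n}^{2n-1}\kappa_m^{-2}\le\frac{K_{2n}}{K_n}\le C,\qquad\text{while}\qquad\sum_{m=n}^{2n-1}(\tau_{m+1}-\tau_m)\le Cn^{b+2}.
\]
So all but at most $\eta n$ integers $m\in[n,2n)$ satisfy both $\kappa_m^2\ge c\eta m$ and $\tau_{m+1}-\tau_m\le Cm^{b+1}/\eta$. For these $m$, inequality \eqref{eq:increment} gives
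\[
c\eta m\le\kappa_m^2\le C\eta^{-1}m^{b+1}\ip{Be_m}{e_m}.
\]
For every $m$ we have $\ip{Be_m}{e_m}\le\norm{(I-P_m)B^{1/2}}^2\lesssim m^{-b}$. Hence these integers lie in $\cG_D$ for a suitable $D=D(\eta)$.
\end{proof}

We record two consequences. First, summing \eqref{eq:increment} gives
\begin{equation}\label{eq:average}
\sum_{m=n}^{2n-1}\kappa_m^2\lesssim n^{-b}\tau_{2n}\lesssim n^2 .
\end{equation}
Second, let $m\in\cG_D$. The spectral measure of $e_m$ has mean at least $m^{-b}/D$ and second moment $\norm{Be_m}^2\lesssim m^{-2b}$. By the Paley--Zygmund inequality it gives mass at least $c$ to $[m^{-b}/(2D),\infty)$. Therefore
\begin{equation}\label{eq:em}
\norm{B^re_m}\gtrsim m^{-rb}\qquad\text{for }m\in\cG_D .
\end{equation}

\section{Expected reconstruction error}\label{sec:error}

For a fixed finite-dimensional subspace $V$, define
\[
W_V=B_V^{-1}P_V(B_X-B),\qquad \zeta_V=\frac1N\sum_{i=1}^N\epsilon_iB_V^{-1}P_V\phi(x_i).
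\]

\begin{lemma}\label{lem:error}
We have $\E\norm{\zeta_V}^2=\tau(V)/N$ and
\begin{equation}\label{eq:error}
(I+W_V)(f_{V,N}-f^\dagger)=\delta\zeta_V-(I-Q_V)f^\dagger .
\end{equation}
If $\tau(V)\le N$ and $0<\eta<1$, then each of $\norm{W_V}$ and $\norm{\zeta_V}$ is at most $6\log(2/\eta)\sqrt{\tau(V)/N}$ with probability at least $1-\eta$. In that case also $\E\norm{\zeta_V}^p\le C_p(\tau(V)/N)^{p/2}$.
\end{lemma}

\begin{proof}
The error $\Delta=f_{V,N}-f^\dagger$ satisfies the normal equation
\begin{equation}\label{eq:normal}
P_VB_X\Delta=\frac\delta N\sum_{i=1}^N\epsilon_iP_V\phi(x_i).
\end{equation}
Applying $B_V^{-1}$ gives $(Q_V+W_V)\Delta=\delta\zeta_V$. Adding $(I-Q_V)\Delta=-(I-Q_V)f^\dagger$ proves \eqref{eq:error}.

For $x\sim\nu$, the vector $\chi=B_V^{-1}P_V\phi(x)$ satisfies $\norm\chi\le\tau(V)$ and $\E\norm\chi^2=\tau(V)$. Apply theorem \ref{thm:ps} with $\Sigma^2=\tau(V)$ and $L=2\tau(V)$, first to $\epsilon\chi$ and then to the centered version of $\chi\otimes\phi(x)$ in the Hilbert--Schmidt norm. The moment bound follows by integrating the tail.
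\end{proof}

If $\norm{f^\dagger}\le R$, the cut-off estimator satisfies
\begin{equation}\label{eq:cutoff}
\min\{\norm{f_{V,N}-f^\dagger},\norm{f^\dagger}\}\le\norm{g_{V,N}-f^\dagger}\le\min\{\norm{f_{V,N}-f^\dagger},3R\}.
\end{equation}
Our lower bounds use only that $g_{V,N}\in\{f_{V,N},0\}$, so they hold for every cut-off level.

The next proposition shows that one unstable direction affects all larger subspaces simultaneously. It does not require the empirical normal equations to be invertible.

\begin{proposition}\label{prop:oracle}
Suppose that $N\lambda_n\ge100$ and that some nonzero $z\in V_n$ satisfies $\norm{Bz}^2\le h\ip{Bz}z$. Then, for every $f^\dagger$,
\[
\Prob\Big(\inf_{m\ge n}\norm{f_{m,N}-f^\dagger}\ge\frac\delta{20\sqrt{Nh}}\Big)\ge\frac12 .
\]
\end{proposition}

\begin{proof}
Normalize $\ip{Bz}z=1$. Then $\norm z^2\le1/\lambda_n$, and $1\le\norm{Bz}^2\norm z^2$ shows that $h\ge\lambda_n\ge1/N$. The variable $\ip{B_Xz}z$ has mean $1$ and variance at most $\norm z^2/N\le1/100$. Also, $\E\norm{B_Xz}^2\le\norm{Bz}^2+1/N\le2h$. So, with probability at least $0.92$,
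\[
\ip{B_Xz}z\ge\tfrac12\qquad\text{and}\qquad\norm{B_Xz}^2\le50h .
\]
For every $m\ge n$, testing \eqref{eq:normal} with $z$ gives
\[
\ip{B_Xz}{f_{m,N}-f^\dagger}=\frac\delta N\sum_{i=1}^N\epsilon_i\ip z{\phi(x_i)}.
\]
The right-hand side does not depend on $m$. Given the design, it is centered Gaussian with variance $\delta^2\ip{B_Xz}z/N$. Its modulus exceeds half of its standard deviation with probability at least $0.6$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:rates}]
By lemma \ref{lem:approx}, both choices of $\cF$ satisfy
\[
\Xi(r,c_0R)\subset\cF\subset\Theta(s,CR)
\]
for some $c_0>0$. All elements of $\cF$ have norm at most $R$.

\emph{Lower bound in (i).} Let $n=\lceil\omega_N^{-2/(2s+b+2)}\rceil$. Then
\begin{equation}\label{eq:balance}
Rn^{-s}\asymp\delta\sqrt{n^{b+2}/N}\asymp R\,\omega_N^{2s/(2s+b+2)},
\end{equation}
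and $n^{b+2}/N$ decays like a power of $N$. Choose $f^\dagger\in\spn\{u_1,\dots,u_{n+1}\}$ orthogonal to $V_n$, with norm $c_0R\mu_{n+1}^r$. Then $f^\dagger\in\cF$. If $\hat m<n$ or the cut-off is active, the estimate lies in $V_n$, and its error is at least $\norm{f^\dagger}\asymp Rn^{-s}$. All other cases are covered by proposition \ref{prop:oracle}, with $h\asymp n^{-b-2}$ from lemma \ref{lem:test}. Thus, with probability at least $1/2$, every dimension gives an error at least of the order \eqref{eq:balance}.

\emph{Upper bound in (i).} Keep the same $n$, and let all sums run over the integers in $[n,2n)$. Let $\hat m$ be the smallest minimizer of $\sum_l\norm{f_{m,N}-f_{l,N}}$ over $m\in[n,2n)$. Since a minimum is at most an average,
\[
\norm{f_{\hat m,N}-f^\dagger}\le\frac1{n^2}\sum_{m,l}\norm{f_{m,N}-f_{l,N}}+\frac1n\sum_l\norm{f_{l,N}-f^\dagger}\le\frac3n\sum_m\norm{f_{m,N}-f^\dagger}.
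\]
Let $\Omega_+$ be the event that $\norm{W_m}\le1/2$ for all $m\in[n,2n)$. By lemma \ref{lem:error}, its complement has probability at most $2n\exp(-\frac1{12}\sqrt{N/\tau_{2n}})$, which decays faster than every power of $N$. By \eqref{eq:cutoff}, the contribution of the complement is negligible. On $\Omega_+$, identity \eqref{eq:error} gives
\begin{equation}\label{eq:good}
\norm{f_{m,N}-f^\dagger}\le2\norm{(I-Q_m)f^\dagger}+2\delta\norm{\zeta_m}.
\end{equation}
By \eqref{eq:bias}, \eqref{eq:average} and the Cauchy--Schwarz inequality,
\[
\frac1n\sum_m\norm{(I-Q_m)f^\dagger}\le\Big(1+\frac1n\Big(\sum_m\kappa_m^2\Big)^{1/2}\Big)\norm{(I-P_n)f^\dagger}\lesssim Rn^{-s}.
\]
Each $\norm{\zeta_m}$ has $L^p$ norm at most $C\sqrt{n^{b+2}/N}$. Minkowski's inequality, \eqref{eq:cutoff} and \eqref{eq:balance} complete the proof of (i).

\emph{Upper bound in (ii).} Let $s>1/2$ and $n_*=\lceil\omega_N^{-2/(2s+b+1)}\rceil$. Then
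\begin{equation}\label{eq:balance2}
Rn_*^{1/2-s}\asymp\delta\sqrt{n_*^{b+2}/N}\asymp R\,\omega_N^{(2s-1)/(2s+b+1)},
\end{equation}
and $n_*^{b+2}/N$ decays like a power of $N$. By theorem \ref{thm:geometry} there is an $m\in\cG_D\cap[n_*,2n_*)$. For this $m$, \eqref{eq:bias} gives $\norm{(I-Q_m)f^\dagger}\lesssim Rn_*^{1/2-s}$. We conclude from \eqref{eq:good} as before.

\emph{Lower bound in (ii).} Let $n$ be any large integer with $\tau_n\le N/200$, and let $m\in\cG_D$. If $m\ge n$, take $f^\dagger=c_0R\mu_1^ru_1$. By proposition \ref{prop:oracle} and \eqref{eq:cutoff}, the risk is at least $c\min\{R,\delta\sqrt{n^{b+2}/N}\}$.

If $m<n$, put $g=B^re_m/\norm{B^re_m}$, and choose the sign of $u_1$ so that $\ip g{u_1}\ge0$. Take
\[
f^\dagger=\tfrac12c_0R\,B^r(g+u_1)\in\cF .
\]
Then $\norm{f^\dagger}\ge\frac12c_0R\mu_1^r$ and $\ip{f^\dagger}{e_m}\ge\frac12c_0R\norm{B^re_m}$. By \eqref{eq:bias} and \eqref{eq:em}, $\norm{(I-Q_m)f^\dagger}\gtrsim Rm^{1/2-s}$. Lemma \ref{lem:error} gives $\norm{W_m}\le1$ with probability at least $3/4$. Given the design, $\zeta_m$ is symmetric. So the right-hand side of \eqref{eq:error} has norm at least $\norm{(I-Q_m)f^\dagger}$ with conditional probability at least $1/2$. Hence the risk is at least $cR\min\{1,m^{1/2-s}\}$.

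Combining the two cases,
\[
\inf_{m\in\cG_D}\cR(g_{m,N},\cF)\gtrsim\min\Big\{R,\ Rn^{1/2-s},\ \delta\sqrt{n^{b+2}/N}\Big\}.
\]
For $s>1/2$, take $n=n_*$ and use \eqref{eq:balance2}. For $s\le1/2$, take the largest $n$ with $\tau_n\le N/200$, so that $n^{b+2}\asymp N$.

\emph{Proof of (iii).} Take $n$ as in (i), and let $w\in V_n$ be a unit eigenvector of $B_n$ for $\lambda_n$. Put $\varrho=\min\{Rn^{-s},\delta/(2\sqrt{N\lambda_n})\}$. Both $\varrho w$ and $-\varrho w$ lie in $\Theta(s,R)$. The Kullback--Leibler divergence between the corresponding data distributions is $2N\varrho^2\lambda_n/\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, under one of them, any given estimator has error at least $\varrho$ with probability at least $1/4$. Since $\varrho$ has the order \eqref{eq:balance}, the proof is complete.
\end{proof}

\section{Block Krylov subspaces}\label{sec:block}

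The polynomial of lemma \ref{lem:test} spends one degree on each large eigenvalue, so it does not take advantage of a large block. We replace it with a determinant inequality, valid for arbitrary starting vectors.

\begin{proposition}\label{prop:det}
Let $q\ge2$ and $\dim U_q=kq=m$. Suppose that a subspace $U'\subset U_1$ of dimension $k'\ge k(1-1/q)$ satisfies
\[
\dist(w,BU_{q-1})\ge q^{-\Lambda}\norm w\qquad\text{for all }w\in U',
\]
where $\Lambda\ge1$. Then
\[
\tau(U_q)\ge\frac{m(q-1)}{6\Lambda\log q}\,(\mu_1\cdots\mu_m)^{-1/m}.
\]
\end{proposition}

\begin{proof}
Put $U_0=\{0\}$. For $0\le n<q$, let $Z_n=U_{n+1}\cap(BU_n)^\perp$. This is the $B$-orthogonal complement of $U_n$ in $U_{n+1}$, so it has dimension $k$. Let $\theta_{n,1}\le\dots\le\theta_{n,k}\le1$ be the squared singular values of $(I-P_{U_n})|_{Z_n}$.

Orthonormal bases of $Z_0,\dots,Z_{q-1}$ together form a basis of $U_q$. By block Gram--Schmidt orthogonalization, its Gram determinant is $\prod_{n,i}\theta_{n,i}$. The form $\ip{B\,\cdot}\cdot$ is block diagonal in this basis, so
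\[
\prod_n\det B_{Z_n}=\det B_{U_q}\prod_{n,i}\theta_{n,i}\le\mu_1\cdots\mu_m\prod_{n,i}\theta_{n,i}.
\]
By \eqref{eq:trace} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\tau(U_q)=\sum_n\Tr B_{Z_n}^{-1}\ge m\,(\mu_1\cdots\mu_m)^{-1/m}\Big(\prod_{n,i}\theta_{n,i}\Big)^{-1/m}.
\end{equation}

It remains to show that the $\theta_{n,i}$ are mostly small. Let $\Pi_n$ be the orthogonal projection onto $(BU_n)^\perp$, for $1\le n<q$. Since $BU_n\subset U_{n+1}$, it maps $Z_{n-1}$ into $Z_n$. Since $BU_{n-1}\subset U_n\cap BU_n$, the projection $P_{U_n}$ maps $Z_n$ into $Z_{n-1}$. These two maps are adjoint, because
\[
\ip{P_{U_n}z}{z'}=\ip z{z'}=\ip z{\Pi_nz'}\qquad\text{for }z\in Z_n,\ z'\in Z_{n-1}.
\]
Hence $\Pi_n|_{Z_{n-1}}$ has the squared singular values $1-\theta_{n,i}$.

On $Z_0=U_1$ we have $\Pi_{q-1}=\Pi_{q-1}\cdots\Pi_1$. By assumption, this map has $k'$ singular values of size at least $q^{-\Lambda}$. The product of the $k'$ largest singular values is the norm of the $k'$th exterior power, so it is submultiplicative. Therefore
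\[
q^{-2\Lambda k'}\le\prod_{n=1}^{q-1}\prod_{i=1}^{k'}(1-\theta_{n,i})\le\exp\Big(-\sum_{n=1}^{q-1}\sum_{i=1}^{k'}\theta_{n,i}\Big).
\]
Thus these $m'=(q-1)k'$ numbers have mean at most $\bar\theta=2\Lambda\log q/(q-1)$. The remaining $\theta_{n,i}$ are at most $1$. Since $\bar\theta\ge1/q$ and $0\le1-m'/m\le2/q$,
\[
\Big(\prod_{n,i}\theta_{n,i}\Big)^{1/m}\le\bar\theta^{\,m'/m}\le q^{2/q}\,\bar\theta\le3\bar\theta .
\]
Inserting this in \eqref{eq:amgm} proves the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:block}]
Write $v_l=\sum_j\sqrt{\mu_j}\,\xi_{j,l}u_j$ with independent standard Gaussian $\xi_{j,l}$. The determinant of the first $m$ coordinates of the vectors $B^nv_l$, $0\le n<q$, is a polynomial in the $\xi_{j,l}$. It is not identically zero: if the $v_l$ are supported on disjoint groups of $q$ of these coordinates, it factors into Vandermonde determinants. Hence $\dim U_q=m$ almost surely.

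\emph{Upper bound in \eqref{eq:block}.} Apply proposition \ref{prop:upper} with $\gamma=b/2$ and $J=\lceil C_2q(k+\log q)\rceil$. By \eqref{eq:windows}, each of the at most $q/\rho$ matrices $G_i$ has at least $cC_2(k+\log q)$ rows. If $C_2=C_2(B,\eta)$ is large, then \eqref{eq:gauss}, the bound $\Prob(\chi_{kn}^2\ge2kn)\le e^{-kn/8}$ and a union bound give \eqref{eq:hyp} with probability at least $1-\eta/3$. On this event $\tau(U_q)\le Ckq^{b+2}(k+\log q)^b$, as required.

\emph{Lower bound in \eqref{eq:block}.} Let $\Gamma z=\sum_lz_lv_l$ for $z\in\R^k$, and let $E_n$ be the orthogonal projection onto the closed span of $\{u_j:j>n\}$. Put $n_0=\lfloor k/(2q)\rfloor+1$, so that $k/(2q)\le n_0\le k$. Splitting the coordinates $j\ge n_0$ into dyadic blocks gives
\[
\E\norm{E_{n_0-1}\Gamma}^2\le C\sum_{i\ge0}(2^in_0)^{-b}(2^in_0+k)\le Cq^bk^{1-b}.
\]
Now let $J=C_3q^6k$, where $C_3$ is a large integer. We apply Markov's inequality to the last display, and \eqref{eq:gauss} to the coordinates $J<j\le2J$. With probability at least $1-2\eta/3$, this gives
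\begin{equation}\label{eq:gamma}
\norm{E_{n_0-1}\Gamma z}^2\le Cq^bk^{1-b}|z|^2,\qquad \norm{E_J\Gamma z}^2\ge cJ^{1-b}|z|^2\qquad\text{for all }z\in\R^k,
\end{equation}
with $c$ and $C$ independent of $C_3$. We work on this event. We may assume that $\tau(U_q)\le m^{b+1}q$, since otherwise there is nothing to prove.

For $w\in U_1$, write the orthogonal projection of $w$ onto $BU_{q-1}$ as $BTw$. This defines a linear map $T:U_1\to U_{q-1}$ with $\norm{BTw}\le\norm w$. Let $U'$ consist of those $w\in U_1$ for which
\begin{itemize}
\item $w$ is orthogonal to $u_1,\dots,u_{n_0-1}$, and
\item $Tw$ is orthogonal to the $n_0-1$ lowest eigenvectors of $B_{U_q}$.
\end{itemize}
Then $\dim U'\ge k-2(n_0-1)\ge k(1-1/q)$. The other eigenvalues of $B_{U_q}$ are at least $n_0/\tau(U_q)$. So, for $w\in U'$,
\[
\norm{Tw}\le\frac{\tau(U_q)}{n_0}\norm{BTw}\le2q^{b+3}k^b\norm w .
\]
Since $w=E_{n_0-1}w$, the bounds \eqref{eq:gamma} yield
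\begin{align*}
\dist(w,BU_{q-1})&\ge\norm{E_Jw}-\mu_J\norm{Tw}\\
&\ge\Big(c\,(C_3q^6)^{(1-b)/2}q^{-b/2}-C\,(C_3q^6)^{-b}q^{b+3}\Big)\norm w .
\end{align*}
The ratio of the second term to the first is at most $C\,C_3^{-(b+1)/2}q^{-3b/2}$. Fix $C_3$ so large that this is at most $1/2$. As $q\ge2$, the hypothesis of proposition \ref{prop:det} holds with some $\Lambda=\Lambda(B,\eta)$. The lower bound follows, because $(\mu_1\cdots\mu_m)^{1/m}\lesssim(m!)^{-b/m}\lesssim m^{-b}$.

\emph{Proof of \eqref{eq:blockrisk}.} Write $V=U_q$ and $\tau=\tau(V)\le N$. Choosing $f^\dagger\in\spn\{u_1,\dots,u_{m+1}\}$ orthogonal to $V$ shows that the risk is at least $cRm^{-s}$.

By lemma \ref{lem:error} and the Paley--Zygmund inequality, there are absolute constants $c$ and $C$ such that the event
\[
\{\norm{\zeta_V}^2\ge\tau/(2N),\ \norm{W_V}\le C\}
\]
has probability at least $c$. This event is invariant under changing the sign of the noise vector. So, on a part of it with probability at least $c/2$, the right-hand side of \eqref{eq:error} has norm at least $\delta\norm{\zeta_V}$. With $f^\dagger=R\mu_1^ru_1$, \eqref{eq:cutoff} shows that the risk is at least $cR\min\{1,\omega_N\sqrt\tau\}$. Finally, apply the lower bound in \eqref{eq:block} and the inequality
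\[
\max\{m^{-s},(xm^{b+1})^{1/2}\}\ge x^{s/(2s+b+1)}
\]
with $x=q\omega_N^2/\log q$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The stability conditions of \cite{helin} exclude every Krylov sequence of the normal operator with a finitely smooth starting vector. For regular pairs, the rate attained with the leading eigenvectors is lost as well, and we have found the exact rates that replace it. Choosing the dimension from the data removes the loss in the bias, but not the loss in the variance. For Gaussian blocks, the variance loss is governed by the depth.

Two questions remain open. Theorem \ref{thm:rates}(ii) covers typical dimensions, and we do not know for which regular pairs exceptional dimensions exist; by part (i), they cannot restore the minimax rate. We also do not know whether the logarithms in \eqref{eq:block} can be removed. Our lower bounds concern unpenalized least squares on the full subspace, and they do not apply to hybrid methods that regularize the projected problem further.

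\end{document}
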